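# Erasure Broadcast Channels with Encoded Intermittent Feedback: How Much Feedback Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed channel state information (CSI) enlarges the capacity region of the erasure broadcast channel, but it has to travel over narrow and unreliable links. We study how much feedback is needed when the receivers may encode their CSI. There are two receivers with independent erasures of the same probability $\delta$, and each feedback bit either reaches both other nodes or is erased. We derive inner and outer bounds that determine the gain from feedback within a factor $1-\delta/(2-\delta)$, at every feedback rate and packet length. For $\delta\le 1/2$, we find the exact minimum feedback rate at every point of the dominant boundary of the global-CSI capacity region, except on a fraction $\delta^2/(2-\delta)$ of it around the symmetric corner. There the minimum is determined within a factor $1+\delta/\ln 4$. As $\delta\to0$, the whole region costs $(1+o(1))\delta$ nats of delivered feedback per slot, and we obtain the tradeoff between capacity and feedback in closed form to first order in $\delta$. The optimal feedback is a conversation between the receivers. Without interaction, the cost is of order $\delta\ln(1/\delta)$.

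**Index Terms.** Erasure broadcast channel, intermittent feedback, rate-limited feedback, delayed CSI, interactive source coding.

## I. Introduction

A transmitter that knows which receiver overheard which packet can make one retransmission useful to several receivers. The resulting capacity gain of the erasure broadcast channel (BC) is well understood for two users when every packet is acknowledged [2]–[4]. Acknowledgments, however, consume bandwidth on a reverse link that may itself drop them. It is therefore natural to ask how many feedback bits the gain requires.

Vahid, Lin, and Wang [1] studied the two-user erasure BC in which each receiver broadcasts its uncoded CSI over an intermittent link. Their outer bound shows that capacity is lost whenever both links can fail in the same slot. They closed with the following problem: if the receivers can encode their feedback, what is the least bandwidth that restores the performance of global delayed CSI?

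Several results bear on this problem. The full state sequence of a single receiver suffices [5], which after compression costs the binary entropy $h(\delta)$ per slot. For rate-limited feedback from one receiver, Vahid [6] derived an outer bound through rate-distortion theory. Chu, Vahid, Chung, and Lin [7] considered a receiver that switches its uncoded feedback on and off. Wu and Wigger [8] gave inner bounds for general BCs with rate-limited feedback. We know of no earlier converse for arbitrarily encoded CSI from both receivers that is met by a scheme.

Our contributions concern independent erasures with a common probability $\delta$, and they are three-fold. First, we bound the capacity region at every feedback rate through a single-slot problem, in which the receivers talk in order to point out one of them that probably received the packet. The outer bound allows any block length and any number of feedback rounds. The inner bound achieves at least a fraction $1-\delta/(2-\delta)$ of the gain that the outer bound permits.

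Second, for $\delta\le1/2$ we find the exact minimum feedback rate on the boundary of the global-CSI region, apart from a short piece around the symmetric corner. On that piece, and hence for the region as a whole, our bounds differ by a factor of at most $1+\delta/\ln4$.

Third, we solve the problem to first order as $\delta\to0$. The whole region then costs $(1+o(1))\delta$ nats per slot, a vanishing fraction of $h(\delta)$. We prove that this saving is impossible unless a receiver reacts to the feedback of the other.

Our tools come partly from two other lines of work. Sending the sum of both users' symbols and resolving it later by a common message is an idea from the multi-antenna BC with delayed CSI [9], [10]. The conversations we use are modifications of the infinite-message protocol for the AND function, due to Ma and Ishwar [11] and to Braverman, Garg, Pankratov, and Weinstein [12]. Certifying optimality by a separately concave function is also their method. The conditioning in our converse is the one used in direct-sum theorems [13], and the disappearance of the logarithm parallels sparse set disjointness [14]. Our main step is to show that every broadcast code must solve such a problem, and to identify the slots in which it must do so.

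Section II formulates the problem and Section III states the results. The proofs are in Sections IV–VII. Section VIII discusses other regimes, and Section IX concludes.

## II. Problem Formulation

A transmitter $\mathsf{Tx}$ sends independent uniform messages $W_1,W_2$ to receivers $\mathsf{Rx}_1,\mathsf{Rx}_2$ over $n$ slots. The input is a packet $X[t]\in\mathbb F_2^L$, where $L\ge1$ is fixed, and
$$Y_i[t]=S_i[t]X[t],\qquad i=1,2 .$$
The states $S_i[t]$ are Bernoulli$(p)$ and independent across time and users, with $p=1-\delta\in(0,1)$. Each receiver knows its own states. The message $W_i$ has $nLR_i$ bits, so rates are in packets per slot. The case $L=1$ is the forward channel of [1].

Between slots, the receivers send feedback bits according to a schedule fixed by the code, at most $nB$ bits in total, where $B>0$. Each bit is independently erased with probability $\delta_F<1$, and otherwise reaches both other nodes. We write $T$ for the record of all delivered bits and erasures, and $T^{t-1}$ for its part before slot $t$.

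A bit sent by $\mathsf{Rx}_i$ after slot $t$ is an arbitrary function of $S_i^t$ and the record so far. The feedback is *non-interactive* if each receiver ignores the other's part of the record. The input $X[t]$ is a function of $(W_1,W_2,T^{t-1})$, and $\mathsf{Rx}_i$ decodes from $(Y_i^n,S_i^n,T)$. Randomized codes are no stronger, since their randomness can be fixed without increasing the average error probability.

Logarithms are natural, and $h(s)=-s\ln s-(1-s)\ln(1-s)$. The *feedback rate* is
$$F=(1-\delta_F)B\ln2\quad\text{nats per slot}.$$
The capacity region $\mathcal C(F)\subseteq[0,p]^2$ is the closure of the set of rate pairs achievable with vanishing error probability. Our bounds do not depend on $L$, and they depend on $(B,\delta_F)$ only through $F$.

Without feedback, the capacity region is $R_1+R_2\le p$. With global delayed CSI it is [2]
$$\mathcal C_{\rm DD}=\{R_1,R_2\ge0:\ R_1+(1+\delta)R_2\le1-\delta^2,\ \ (1+\delta)R_1+R_2\le1-\delta^2\}.$$
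Its dominant boundary consists of the points
$$P(\alpha)=\big(\alpha(1-\delta^2),\ (1-\alpha)p\big),\qquad 0\le\alpha\le\frac1{2+\delta},$$
and their mirror images. The largest $\alpha$ gives the symmetric corner. We define
$$F^*(\alpha)=\inf\{F:P(\alpha)\in\mathcal C(F)\},\qquad F_{\rm full}=\inf\{F:\mathcal C(F)=\mathcal C_{\rm DD}\}.$$
The analogue of $F^*$ for non-interactive feedback is denoted by $F^*_{\rm ni}$. In this model, the bandwidth asked for in [1] is $F_{\rm full}/((1-\delta_F)\ln2)$.

### The single-slot problem

Let $S_1,S_2$ be independent Bernoulli$(p)$ variables. A *dialogue* is a finite sequence $M=(M_1,\dots,M_K)$ of finite-valued messages. Each $M_j$ has a prescribed speaker $i(j)$, and its law given $(M^{j-1},S_1,S_2)$ depends only on $(M^{j-1},S_{i(j)})$. Let
$$x=\Pr(S_1=0\mid M),\qquad y=\Pr(S_2=0\mid M).$$
By induction on the messages, $S_1$ and $S_2$ remain conditionally independent. Each message changes only its speaker's posterior and preserves its mean. Jensen's inequality, applied message by message, therefore gives
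$$\mathbb E\,\Phi(x,y)\le\Phi(\delta,\delta)\quad\text{if $\Phi$ is concave in each variable separately}. \tag{1}$$

The *cost* and the *gain* of a dialogue are
$$I=I(M;S_1,S_2)=2h(\delta)-\mathbb E[h(x)+h(y)],$$
$$G=\mathbb E(y-x)^+=\delta-\mathbb E\min(x,y).$$
Thus $p+G$ is the probability that the more promising receiver has the packet. Since $\min(x,y)\ge xy$ and $\mathbb E[xy]=\delta^2$, we have $0\le G\le p\delta$. Define
$$g(r)=\sup\{G:\ I\le r\},\qquad \Gamma(\alpha)=\alpha\,g(F/\alpha),\qquad\Gamma(0)=0 .$$

Choosing between two dialogues by an announced coin toss averages their costs and gains. Hence $g$ is concave, nonnegative, and nondecreasing. It follows that $\Gamma$ is continuous and nondecreasing, and that
$$\Gamma(\kappa\alpha)\ge\kappa\,\Gamma(\alpha),\qquad 0\le\kappa\le1. \tag{2}$$

## III. Statement of the Main Results

We begin with an outer bound that holds at every feedback rate.

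**Theorem 1.** *For $0<\delta<1$, every $(R_1,R_2)\in\mathcal C(F)$ satisfies*
$$R_1+R_2\le p+\Gamma\!\left(1-\frac{\max(R_1,R_2)}{p}\right). \tag{3}$$

Replacing $g$ by its upper bound $p\delta$ turns (3) into $\mathcal C_{\rm DD}$. The inner bound has the same form.

**Theorem 2.** *For $0<\delta<1$, the region $\mathcal C(F)$ contains every $(R_1,R_2)\in[0,p]^2$ with*
$$R_1+R_2\le p+\Gamma\!\left(\frac{p-|R_1-R_2|}{1+p}\right). \tag{4}$$
*In particular, suppose a pair in $[0,p]^2$ satisfies (3) and has sum $p+\Delta$ with $\Delta>0$. Lowering its smaller rate until the sum is $p+\frac{2p}{1+p}\Delta$ gives a point of $\mathcal C(F)$. The reduction is at most $\delta^2/4$.*

Our main result concerns the boundary of $\mathcal C_{\rm DD}$. Let
$$c(\delta)=\delta\,h(\delta)-(1-\delta)\ln(1-\delta)+\delta(1-2\delta). \tag{5}$$

**Theorem 3.** *Let $0<\delta\le1/2$.*

1. *For $0\le\alpha\le\frac{1-\delta}{2-\delta}$,*
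$$F^*(\alpha)=\alpha\,c(\delta).$$
2. *For all $0\le\alpha\le\frac1{2+\delta}$, we have $\alpha c(\delta)\le F^*(\alpha)\le\alpha\,(c(\delta)+\delta^2)$. Consequently,*
$$\frac{c(\delta)}{2+\delta}\le F_{\rm full}\le\frac{c(\delta)+\delta^2}{2+\delta}. \tag{6}$$
3. *For all $0\le\alpha\le\frac1{2+\delta}$, we have $F^*_{\rm ni}(\alpha)\ge\alpha h(\delta)$, with equality if $\alpha\le\frac{1-\delta}{2-\delta}$. This part holds for every $0<\delta<1$.*

Part 1 covers a fraction $1-\delta^2/(2-\delta)$ of the boundary. To compare the two sides of (6), note that concavity gives $h(\delta)\ge2\delta\ln2$ and $-(1-\delta)\ln(1-\delta)\ge\delta\ln2$ on $[0,1/2]$. Hence $c(\delta)\ge\delta\ln4$, and the ratio of the two sides is at most $1+\delta/\ln4$. The following values are in bits per slot.

| $\delta$ | $h(\delta)$ | $c(\delta)$ | bounds on $F_{\rm full}$ | boundary covered by part 1 |
|---|---|---|---|---|
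| 0.01 | 0.0808 | 0.0293 | 0.01457 to 0.01465 | 99.99% |
| 0.1 | 0.469 | 0.299 | 0.142 to 0.150 | 99.5% |
| 0.25 | 0.811 | 0.694 | 0.308 to 0.349 | 96.4% |
| 0.5 | 1 | 1 | 0.400 to 0.545 | 83.3% |

As an example, take $\delta=\delta_F=1/2$. Uncoded feedback uses $B=2$, and the outer bound of [1] limits its sum-rate to $11/19\approx0.579$. With encoding, $B=2/3$ already achieves $P(1/3)$, whose sum-rate is $7/12\approx0.583$. The bandwidth $B=1.09$ achieves all of $\mathcal C_{\rm DD}$.

Finally, we evaluate the tradeoff for reliable forward links. Let
$$\rho(\gamma)=2\gamma-(1-\gamma)\ln\frac{1+\gamma}{1-\gamma}\quad(0\le\gamma<1),\qquad\rho(1)=2 .$$
This function increases continuously and strictly from $0$ to $2$. Put $\gamma^*(r)=\rho^{-1}(\min(r,2))$.

**Theorem 4.** *Fix $z>0$, let $F=z\delta$, and let $\delta\to0$. The sum-capacity is*
$$1-\delta+\frac\delta2\,\gamma^*(2z)+o(\delta).$$
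*For fixed $\alpha\in(0,1/2)$, the largest $R_1$ with $(R_1,(1-\alpha)p)\in\mathcal C(F)$ is $\alpha p+\alpha\delta\,\gamma^*(z/\alpha)+o(\delta)$. Moreover, $F_{\rm full}=(1+o(1))\delta$.*

To first order, a fraction $\gamma$ of the full sum-rate gain thus costs $\delta\rho(\gamma)/2$ nats per slot. By part 3 of Theorem 3, non-interactive feedback needs at least $(\frac12+o(1))\delta\ln(1/\delta)$ nats for the whole region. The advantage of interaction is therefore unbounded.

## IV. Proof of Theorem 1: Outer Bound

The proof has three steps. We first write the sum-rate gain as a sum over slots. We then show that the feedback induces a dialogue about each slot, and finally we add up the costs of these dialogues. Throughout, $\epsilon_n\to0$.

**Step 1: Decomposition over slots.** The pair $(S^n,T)$, where $S^n=(S_1^n,S_2^n)$, is independent of the messages. For a value $\tau$ of $T$ and a set $\mathcal A\subseteq\{1,\dots,n\}$, let
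$$f_\tau(\mathcal A)=\frac{H\big((X[t])_{t\in\mathcal A}\mid W_2,\,T=\tau\big)}{L\ln2},\qquad f_\tau(t\mid\mathcal A)=f_\tau(\mathcal A\cup\{t\})-f_\tau(\mathcal A).$$
The increment $f_\tau(t\mid\mathcal A)$ lies in $[0,1]$, and it does not increase when $\mathcal A$ grows.

Let $\mathcal A_i=\{t:S_i[t]=1\}$. Then $H(Y_i^n\mid W_2,S^n,T)=L\ln2\cdot\mathbb Ef_T(\mathcal A_i)$. Apply Fano's inequality after giving $(S^n,T)$ to both receivers and $W_2$ to $\mathsf{Rx}_1$. Since $H(Y_2^n\mid S^n,T)\le npL\ln2$, we get
$$nR_1\le\mathbb Ef_T(\mathcal A_1)+n\epsilon_n,\qquad nR_2\le np-\mathbb Ef_T(\mathcal A_2)+n\epsilon_n. \tag{7}$$

Define the weight of slot $t$ as
$$w_t=f_T\big(t\mid\mathcal A_2\cap[1,t-1]\big)\in[0,1].$$
The inputs up to slot $t$ depend on $T$ only through $T^{t-1}$. So $w_t$ is a function of $(T^{t-1},S_2^{t-1})$, and it is independent of $S_2[t]$. The chain rule gives
$$\mathbb Ef_T(\mathcal A_2)=\sum_t\mathbb E\big[S_2[t]\,w_t\big]=p\sum_t\mathbb Ew_t .$$
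By (7),
$$\bar w:=\frac1n\sum_t\mathbb Ew_t\le1-\frac{R_2-\epsilon_n}p. \tag{8}$$

Next we turn $\mathcal A_1$ into $\mathcal A_2$ one slot at a time. Let
$$\mathcal H_t=(\mathcal A_2\cap[1,t])\cup(\mathcal A_1\cap[t+1,n]),$$
so that $\mathcal H_0=\mathcal A_1$ and $\mathcal H_n=\mathcal A_2$. Consecutive sets can differ only in the element $t$. Hence
$$f_T(\mathcal A_1)-f_T(\mathcal A_2)=\sum_t\big(S_1[t]-S_2[t]\big)\,d_t,\qquad d_t=f_T\big(t\mid\mathcal H_t\setminus\{t\}\big). \tag{9}$$
Here $0\le d_t\le w_t$, because $\mathcal H_t\setminus\{t\}$ contains $\mathcal A_2\cap[1,t-1]$.

**Step 2: The dialogue about slot $t$.** Let
$$Q_t=\big(T^{t-1},\,S_2^{t-1},\,S_{1,t+1}^n\big),\qquad S_{1,t+1}^n=(S_1[t+1],\dots,S_1[n]).$$
Then $w_t$ is a function of $Q_t$, and $d_t$ is a function of $(Q_t,T)$.

**Claim 1.** *Given any value of $Q_t$, the part of $T$ sent after slot $t$ is a dialogue about $(S_1[t],S_2[t])$. Its cost $I_t$, viewed as a function of $Q_t$, satisfies $\sum_t\mathbb EI_t\le nF$. If the feedback is non-interactive, its final posteriors $x_t,y_t$ are independent given $Q_t$.*

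*Proof.* The variable $Q_t$ is independent of $(S_1[t],S_2[t])$, so these two states have the required prior. For each prefix $\tau$ of the record, the feedback rules give a factorization
$$\Pr(\tau\mid s_1^n,s_2^n)=\phi_\tau(s_1^n)\,\chi_\tau(s_2^n). \tag{10}$$
Appending a symbol from $\mathsf{Rx}_1$, erased or not, changes only $\phi$. Appending one from $\mathsf{Rx}_2$ changes only $\chi$.

Fix the states contained in $Q_t$, and average (10) over $s_1^{t-1}$ and $s_{2,t+1}^n$ under their product prior. The result has the form $\bar\phi_\tau(s_1[t])\,\bar\chi_\tau(s_2[t])$, and again each symbol changes only its speaker's factor. The conditional probability of a symbol is the ratio of two consecutive such products. It therefore depends on $(s_1[t],s_2[t])$ only through the speaker's state, as the definition of a dialogue requires.

By (10), $S_1^n$ and $S_2^n$ are independent given $T$. Therefore
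$$\mathbb EI_t=2h(\delta)-H\big(S_1[t]\mid T,S_{1,t+1}^n\big)-H\big(S_2[t]\mid T,S_2^{t-1}\big).$$
Summing over $t$ gives
$$\sum_t\mathbb EI_t=2nh(\delta)-H(S_1^n\mid T)-H(S_2^n\mid T)=I(T;S^n).$$
The pattern $E$ of feedback erasures is a function of $T$ and is independent of $S^n$. Thus
$$I(T;S^n)=I(T;S^n\mid E)\le H(T\mid E)\le n(1-\delta_F)B\ln2=nF.$$

For non-interactive feedback, let $T_i$ be the part of the record sent by $\mathsf{Rx}_i$. The pairs $(S_1^n,T_1)$ and $(S_2^n,T_2)$ are independent. Since $Q_t$ consists of a function of each pair, they stay independent given $Q_t$. Given $Q_t$, the posterior $x_t$ is then a function of $T_1$, and $y_t$ is a function of $T_2$. ∎

**Step 3: Summation.** Let $G_t$ be the gain of the dialogue in Claim 1. We have
$$\mathbb E\big[(S_1[t]-S_2[t])\,d_t\mid Q_t,T\big]=(y_t-x_t)\,d_t\le w_t\,(y_t-x_t)^+ .$$
Combining this with (7), (9), and Claim 1 yields
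$$R_1+R_2-p-2\epsilon_n\le\frac1n\sum_t\mathbb E[w_tG_t],\qquad\frac1n\sum_t\mathbb E[w_tI_t]\le F. \tag{11}$$
Now $G_t\le g(I_t)$. Jensen's inequality with the weights $w_t$ bounds the first average in (11) by $\Gamma(\bar w)$. By (8) and the monotonicity and continuity of $\Gamma$,
$$R_1+R_2\le p+\Gamma(1-R_2/p).$$
Exchanging the users gives (3), and by continuity (3) extends to the closure. ∎

## V. Proof of Theorem 2: Transmission Protocol

We describe a protocol that turns any dialogue into a broadcast code. It will also be used for Theorem 3.

**Claim 2.** *Let $M$ be a dialogue of cost $I$, and let $J=J(M)\in\{\mathsf a,\mathsf b,\varnothing\}$. Put $q=\Pr(J\ne\varnothing)$ and*
$$\pi_1=\Pr(J=\mathsf a)+\Pr(J=\mathsf b,\,S_1=1),\qquad\pi_2=\Pr(J=\mathsf b)+\Pr(J=\mathsf a,\,S_2=1).$$
*If $\lambda\ge0$ satisfies $\lambda(p+q)\le p$ and $\lambda I\le F$, then*
$$\big(\lambda\pi_1,\ \ \lambda\pi_2+p-\lambda(p+q)\big)\in\mathcal C(F).$$

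*Proof.* The case $\lambda=0$ is trivial. Since $\mathcal C(F)$ is closed, we may assume that both conditions on $\lambda$ are strict. Fix a small $\epsilon>0$, let $m=\lambda n$, and ignore rounding. We use shared randomness, which is fixed at the end.

**Phase 1.** The transmitter takes $m(\pi_1-\epsilon)^+$ packets of $W_1$ and forms $m$ independent, uniformly random $\mathbb F_2$-linear combinations $a[1],\dots,a[m]$ of them. It forms $b[1],\dots,b[m]$ in the same way from $m(\pi_2-\epsilon)^+$ packets of $W_2$. It sends
$$X[t]=a[t]\oplus b[t],\qquad t=1,\dots,m .$$

**Feedback.** The receivers now run the dialogue on all $m$ slots, in compressed form. We use the following consequence of the strong functional representation lemma [15]. Given finite random variables $(U,V)$ and shared randomness, a node that observes $U$ can send a prefix-free message from which an exact sample of $P_{V|U}$ is recovered. The expected length is at most $\iota+\log_2(\iota+1)+5$ bits, where $\iota=I(U;V)/\ln2$.

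Split the slots into groups of a fixed large size $\ell$. In round $j$, apply this result independently to each group, conditionally on the group's earlier messages. Here $U$ consists of the speaker's $\ell$ states, and $V$ consists of $\ell$ copies of $M_j$. The expected length per group is at most
$$\ell\,I(M_j;S_{i(j)}\mid M^{j-1})/\ln2+O(\ln\ell)\quad\text{bits}.$$
By the law of large numbers, round $j$ fits into $m\,(I(M_j;S_{i(j)}\mid M^{j-1})+\epsilon)/\ln2$ bits with probability tending to one. The speaker pads it to this length and protects it with an erasure code of rate $1-\delta_F-\epsilon$.

The conditional informations sum to $I$, so the feedback budget is met for small $\epsilon$. Outside an event of vanishing probability, all three nodes now know $M[1],\dots,M[m]$, where the triples $(S_1[t],S_2[t],M[t])$ are independent copies of $(S_1,S_2,M)$.

**Phase 2.** For each $t$, the transmitter selects $a[t]$, $b[t]$, or nothing, according to $J(M[t])$. It multicasts the selected packets with an erasure code that both receivers decode. With probability tending to one, $m(q/p+\epsilon)$ slots suffice.

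**Phase 3.** The remaining slots carry further packets of $W_2$, using an erasure code of rate $p-\epsilon$. Phases 2 and 3 use no feedback.

**Decoding.** Receiver 1 learns $a[t]$ if it was multicast, or if $b[t]$ was multicast and $S_1[t]=1$. With probability tending to one, this happens for at least $m(\pi_1-\epsilon/2)$ indices. These indices are independent of the random coefficients. The corresponding equations therefore determine its message packets, except with probability at most $2^{-m\epsilon/2}$. Receiver 2 decodes in the same way.

**Achievable rates.** As $\epsilon\to0$, the first two phases deliver $(\lambda\pi_1,\lambda\pi_2)$ and occupy a fraction $\lambda(1+q/p)$ of the time. Phase 3 adds $p-\lambda(p+q)$ to $R_2$. ∎

To prove (4), assume that $R_1\le R_2$. We may also assume $R_1+R_2>p$, since otherwise time sharing suffices. Put
$$\lambda=\frac{p+R_1-R_2}{1+p},\qquad G=\frac{R_1+R_2-p}{\lambda}\le g(F/\lambda).$$
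Lowering both rates equally leaves $\lambda$ unchanged, so by closure we may take $G<g(F/\lambda)$. After mixing with the empty dialogue, there is a dialogue with gain exactly $G$ and cost at most $F/\lambda$. Symmetrize it by an announced fair coin that exchanges the roles of the receivers.

Choose $J=\mathsf b$ if $x<y$ and $J=\mathsf a$ if $x>y$, and break ties by the coin. Then $q=1$ and
$$\pi_1=\pi_2=\tfrac12\big(2-\mathbb E\min(x,y)\big)=\tfrac12(1+p+G).$$
We have $\lambda\pi_1=R_1$ and $p-\lambda(p+1)=R_2-R_1\ge0$. Claim 2 thus gives $(R_1,R_2)\in\mathcal C(F)$.

For the last assertion, let $R_1\le R_2$, $\alpha=1-R_2/p$, and $\kappa=2p/(1+p)$. Then $R_1=p\alpha+\Delta$ with $\Delta\le\Gamma(\alpha)$. For the pair $(p\alpha+\kappa\Delta,R_2)$, the argument of $\Gamma$ in (4) is
$$\frac{2p\alpha+\kappa\Delta}{1+p}\ge\kappa\alpha .$$
So (4) holds by (2). Finally, $\alpha\le1/2$ gives $\Delta\le p\delta/2$, and
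$$(1-\kappa)\Delta\le\frac{p\delta^2}{2(1+p)}\le\frac{\delta^2}4 .$$
∎

## VI. Proof of Theorem 3: Minimum Feedback Rate

For $0<s\le1$, define
$$\psi(s)=2s-1-h(s)-\ln s,\qquad D(s)=h(s)+s\,\psi(s).$$
The identity $h(s)+\ln s=-(1-s)h'(s)$ gives, for $0<s<1$,
$$\psi(s)=(1-s)h'(s)+2s-1,\qquad D'(s)=2\psi(s),\qquad\Big(\frac{D(s)}{s^2}\Big)'=-\frac{2h(s)}{s^3}. \tag{12}$$
Also $D(1/2)=\ln2$, $D(1)=1$, and $c(\delta)=2h(\delta)-D(\delta)$.

### A. Converse

A code that operates on the boundary of $\mathcal C_{\rm DD}$ must induce dialogues whose gain is close to the maximum $p\delta$. The next claim bounds the cost of such dialogues.

**Claim 3.** *Let $\delta\le1/2$. For every $\eta>0$ there is $\Lambda<\infty$ such that every dialogue satisfies*
$$I\ge c(\delta)-\eta-\Lambda\,(p\delta-G). \tag{13}$$
*For dialogues with independent $x$ and $y$, the same holds with $h(\delta)$ in place of $c(\delta)$, for every $0<\delta<1$.*

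*Proof.* For $0\le x\le y\le1/2$, set
$$\Phi(x,y)=h(y)+x\,\psi(y),\qquad\Phi(0,0)=0 .$$
Extend $\Phi$ to $[0,1]^2$ by the symmetries $\Phi(x,y)=\Phi(y,x)=\Phi(1-x,y)$. The function is continuous, including at the origin, since $|x\ln y|\le|y\ln y|$. On the boundary of the square it equals $h(x)+h(y)$.

We check that $\Phi$ is separately concave. Fix $x\in(0,1/2]$. On $[0,x]$, the function $y\mapsto\Phi(x,y)$ is linear with slope $\psi(x)$. On $[x,1/2]$,
$$\partial_y\Phi=(1-x)h'(y)-\frac xy+2x,\qquad\partial_y^2\Phi=\frac{x-y}{y^2(1-y)}\le0 .$$
By (12), this slope equals $\psi(x)$ at $y=x$. It equals $0$ at $y=1/2$. So the function is concave on $[0,1/2]$ and remains concave after reflection about $1/2$. For $x=0$ it is $h(y)$. The other cases follow by symmetry. By (1),
$$\mathbb E\Phi(x,y)\le\Phi(\delta,\delta)=D(\delta).$$

Let $e(x,y)=\min(x,y)-xy$. This function is continuous, positive inside the square, and zero on its boundary. Its mean is $\mathbb Ee=p\delta-G$. By compactness, there is $\Lambda$ such that
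$$h(x)+h(y)\le\Phi(x,y)+\eta+\Lambda\,e(x,y)\quad\text{on }[0,1]^2 .$$
Taking expectations proves (13).

For the second statement, compactness gives $\Lambda'$ with $h(x)h(y)\le\eta^2+\Lambda'e(x,y)$. If $x$ and $y$ are independent, the smaller of $\mathbb Eh(x)$ and $\mathbb Eh(y)$ is therefore at most
$$\sqrt{\eta^2+\Lambda'\,\mathbb Ee}\le\eta+\frac{\Lambda'}{2\eta}\,\mathbb Ee .$$
The larger is at most $h(\delta)$ by concavity. Substituting both bounds into the formula for $I$ completes the proof. ∎

Suppose now that $P(\alpha)\in\mathcal C(F)$, and take codes with vanishing error probability whose rates tend to $P(\alpha)$. At this point $R_1+R_2-p=\alpha p\delta$. From (8), (11), and $G_t\le p\delta$,
$$\alpha p\delta-o(1)\le\frac1n\sum_t\mathbb E[w_tG_t]\le\bar w\,p\delta\le\alpha p\delta+o(1).$$
Hence $\bar w\to\alpha$ and $\frac1n\sum_t\mathbb E[w_t(p\delta-G_t)]\to0$.

Apply (13) to each dialogue of Claim 1, multiply by $w_t$, and average. The second inequality in (11) then gives $F\ge\alpha(c(\delta)-\eta)$. Since $\eta$ is arbitrary, $F^*(\alpha)\ge\alpha c(\delta)$. For non-interactive feedback, the last statements of Claims 1 and 3 give $F^*_{\rm ni}(\alpha)\ge\alpha h(\delta)$ in the same way.

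### B. The clock dialogue

Fix $\theta\in[0,1)$ and $\sigma\in[\delta,1]$. Let $\xi=(\sigma/\delta)^{1/N}$ and $s_j=\delta\xi^j$. In step $j=1,\dots,N$, first $\mathsf{Rx}_1$ and then $\mathsf{Rx}_2$ says "stop" or "go". The speaker randomizes so that its posterior erasure probability moves from $s_{j-1}$ to $\theta s_{j-1}$ after "stop", and to $s_j$ after "go". Any such mean-preserving split can be realized by Bayes' rule. The dialogue ends at the first "stop". For $\theta=0$, a "stop" certifies that its speaker has the packet.

Each message is "go" with probability $(1-\theta)/(\xi-\theta)$. As $N\to\infty$, the probability of passing level $s\le\sigma$ therefore tends to $(\delta/s)^\nu$, where $\nu=2/(1-\theta)$. Let $Z$ be a random variable with
$$\Pr(Z>s)=(\delta/s)^\nu,\qquad s\ge\delta. \tag{14}$$
The unordered pair of final posteriors converges in distribution to $\{\theta Z,Z\}$ on the event $Z<\sigma$, and to $\{\sigma,\sigma\}$ otherwise. The cost and the gain converge as well, since they are expectations of continuous functions on the square.

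For $\theta=0$, equation (12) shows that the outcomes ending in "stop" contribute, in the limit,
$$\int_\delta^\sigma\frac{2\delta^2h(s)}{s^3}\,ds=D(\delta)-\frac{\delta^2}{\sigma^2}D(\sigma) \tag{15}$$
to $\mathbb E[h(x)+h(y)]$.

### C. Achievability

**Part 1.** Run the clock with $\theta=0$ and $\sigma=1/2$. If nobody stops, let $\mathsf{Rx}_2$ announce its state. This event has limiting probability $4\delta^2$ and leaves entropy $\ln2$. Adding its contribution to (15) gives $D(\delta)$, so the cost tends to $c(\delta)$.

Every outcome has $x=0$, $y=0$, or $y=1$. Choose $J=\mathsf a$ if $y=0$, and $J=\mathsf b$ otherwise. Then $q=\pi_2=1$. Receiver 1 misses $a$ exactly when $y\ne0$ and $S_1=0$. In that case $x\ne0$, so $y=1$. The miss is thus the event that both receivers lost the packet, and $\pi_1=1-\delta^2$.

Claim 2 with $\lambda=\alpha$ gives $P(\alpha)$ whenever $\alpha\le p/(1+p)$ and $F>\alpha c(\delta)$. This matches the converse.

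**Part 2.** Run the clock with $\theta=0$ and $\sigma=1$, which is the AND protocol of [11], [12]. If nobody stops, then $x=y=1$ and no entropy remains. By (15), the cost tends to $c(\delta)+\delta^2$.

Choose $J=\mathsf b$ if $\mathsf{Rx}_1$ stops, $J=\mathsf a$ if $\mathsf{Rx}_2$ stops, and $J=\varnothing$ otherwise. Then $q=\pi_1=\pi_2=1-\delta^2$. Claim 2 gives $P(\alpha)$ whenever $\alpha\le p/(p+q)=1/(2+\delta)$ and $F>\alpha(c(\delta)+\delta^2)$. The mirror images follow by symmetry, and $\mathcal C(F)\subseteq\mathcal C_{\rm DD}$ by Theorem 1. This proves (6).

**Part 3.** Let $\mathsf{Rx}_2$ announce its state while $\mathsf{Rx}_1$ stays silent. The feedback is non-interactive and the cost is $h(\delta)$. The rule $J$ of Part 1 again gives $q=\pi_2=1$ and $\pi_1=1-\delta^2$, and Claim 2 applies as before. ∎

## VII. Proof of Theorem 4: Reliable Forward Links

The theorem follows from Theorems 1–3 once $g$ is known to first order.

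**Claim 4.** *For every fixed $r\ge0$, $\ g(r\delta)/\delta\to\gamma^*(r)$ as $\delta\to0$.*

*Proof.* Put $u=x/\delta$ and $v=y/\delta$, and let $\omega(s)=(1-s)\ln(1-s)$. For every dialogue,
$$I=\delta\,\mathbb E[u\ln u+v\ln v]+\mathbb E[\omega(x)+\omega(y)]-2\omega(\delta). \tag{16}$$
The terms involving $\omega$ have a nonnegative sum, by convexity.

*Upper bound.* Consider a dialogue with $\gamma=G/\delta\in(0,1)$. Set
$$\theta=\frac{1-\gamma}{1+\gamma},\qquad\mu=1-\theta-\ln\theta .$$
Define a symmetric function $V$ on $[0,\infty)^2$ by specifying it for $u\le v$:
$$V(u,v)=\begin{cases}u\ln u+v\ln v+\mu u,&u\le\theta v,\\ (u+v)\ln v+(2-\theta)u-\theta v,&\theta v<u\le v.\end{cases}$$
As a function of $u$, the second line is the tangent to the first at $u=\theta v$. Hence
$$V(u,v)\le u\ln u+v\ln v+\mu\min(u,v).$$

For fixed $v>0$,
$$\partial_uV=\begin{cases}\ln u+1+\mu,&u\le\theta v,\\ \ln v+2-\theta,&\theta v\le u\le v,\\ \ln u+1-\theta+v/u,&v\le u\le v/\theta,\\ \ln u+1,&u\ge v/\theta.\end{cases}$$
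This derivative is continuous and nondecreasing in $u$. Also $V(u,0)=u\ln u$. So $V$ is separately convex, and (1) applied to $-V$ gives $\mathbb EV(u,v)\ge V(1,1)=2(1-\theta)$.

Since $\mathbb E\min(u,v)=1-\gamma$, equation (16) yields
$$\frac I\delta\ge2(1-\theta)-\mu(1-\gamma)=2\gamma+(1-\gamma)\ln\theta=\rho(\gamma).$$
Therefore $g(r\delta)\le\delta\,\gamma^*(r)$, for every $\delta$.

*Lower bound.* Fix $0<\gamma<\gamma^*(r)$. Run the clock with $\theta=(1-\gamma)/(1+\gamma)$ and $\sigma=\sqrt\delta$, letting first $N\to\infty$ and then $\delta\to0$.

The posteriors have mean $\delta$ and are at most $\sqrt\delta$, so their variances are at most $\delta^{3/2}$. The $\omega$ terms in (16) therefore sum to $O(\delta^{3/2})$. By (14), $U=Z/\delta$ has a Pareto law of index $\nu=1+1/\gamma$, with
$$\mathbb EU=1+\gamma,\qquad\mathbb E[U\ln U]=\gamma(1+\gamma).$$
The effect of truncating $U$ at $\delta^{-1/2}$ vanishes by dominated convergence. Hence
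$$\frac G\delta\to1-\theta\,\mathbb EU=\gamma,\qquad\frac I\delta\to\mathbb E[U\ln U+\theta U\ln(\theta U)]=\rho(\gamma)<r .$$
Letting $\gamma\uparrow\gamma^*(r)$ proves the claim. ∎

If $R_1+R_2>p$, the argument of $\Gamma$ in (3) is at most $1/2$. At $R_1=R_2$, the argument in (4) is $p/(1+p)$. By (2), the sum-capacity $C_\Sigma$ thus satisfies
$$\frac{p}{1+p}\,g(2F)\le C_\Sigma-p\le\frac12\,g(2F).$$
With Claim 4, this proves the first statement.

Now fix $\alpha<1/2$ and $R_2=(1-\alpha)p$. For small $\delta$ we have $p\alpha+\Gamma(\alpha)\le R_2$. Theorems 1 and 2 then place the largest $R_1$ between $p\alpha+\frac{2p}{1+p}\Gamma(\alpha)$ and $p\alpha+\Gamma(\alpha)$. Claim 4 gives the second statement. The last statement follows from (6), because $c(\delta)=2\delta+O(\delta^2\ln(1/\delta))$. ∎

## VIII. Discussion on Other Regimes

**Unequal erasure probabilities.** Part 1 of Theorem 3 extends to independent erasures with $0<\delta_1\le\delta_2\le1/2$. Let $p_2=1-\delta_2$ and $\alpha\le p_2/(1+p_2)$. The minimum feedback rate for the pair $(\alpha(1-\delta_1\delta_2),(1-\alpha)p_2)$ is
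$$\alpha\,\big[h(\delta_1)-\delta_1\psi(\delta_2)\big].$$
In the converse, $p$ becomes $p_2$, the largest gain becomes $(1-\delta_1)\delta_2$, and $\Phi$ is evaluated at $(\delta_1,\delta_2)$. In the scheme, $\mathsf{Rx}_1$ first moves its posterior to $0$ or $\delta_2$, the clock starts from $\delta_2$, and the multicast uses rate $p_2$.

**The corner.** We have not determined $F^*(\alpha)$ exactly for $\frac{1-\delta}{2-\delta}<\alpha\le\frac1{2+\delta}$, so $F_{\rm full}$ is known only within (6). The cheapest dialogue does not identify the slots that both receivers lost, and the protocol multicasts a packet for these slots too. Near the corner there is no time left for such packets. Identifying those slots accounts for the extra $\delta^2$.

**Other models.** For $\delta>1/2$, Theorems 1 and 2 and part 3 of Theorem 3 remain valid, but we have not determined the minimum interactive feedback rate. We have also not treated correlated forward erasures, feedback that depends on packet contents, or feedback bits that reach only one of the two other nodes. Each of these can break the factorization (10) or the independence of the feedback from the messages.

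## IX. Conclusion

For the symmetric two-user erasure BC with independent erasures, we bounded the value of encoded CSI feedback from both sides through one interactive single-slot problem. For $\delta\le1/2$, this gives the exact minimum feedback rate on most of the global-CSI boundary, and close bounds on the rest. For small $\delta$, it gives the full tradeoff to first order. The transmitter does not need to learn where the erasures occurred. On about half of the slots, it needs only the name of one receiver that has the packet. The exact cost of the corner, and the growth of the cost with the number of receivers, remain open.
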